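# A complete no free lunch theorem for Bayesian privacy in federated learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Clients in federated learning protect their messages by adding noise, quantizing, withholding coordinates and spreading information over many rounds. Zhang, Gu, Fan, Chen and Yang asked which protection gives the best utility for a given Bayesian privacy leakage. We answer this question up to constant factors, for every task with independent, identically distributed clients and an unbounded attacker who reads the messages.

Any fully interactive protocol with total Jensen–Shannon leakage $L$ can be simulated, within total variation $O(\sqrt{L/m})$, by one in which at most $2m+1$ clients publish their raw data and all others pass. Conversely, $m$ such disclosures leak at most $2m$. The optimal leakage of a task is therefore a query complexity.

As applications, agnostic learning in VC dimension $d$ to accuracy $\alpha$ costs leakage $\Theta(d/\alpha^2)$, and noiseless learning of halfspaces in dimension $d\ge2$ costs $\Theta(d\log(1/\alpha))$. Moreover, $K$ clients under $\varepsilon$-local differential privacy are worth $O(1+K\varepsilon^2)$ ordinary samples for every task.

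## 1 Introduction

Federated learning keeps data on the clients, but the messages they exchange still reveal something about that data. Zhang et al. [1] proposed to compare all protection mechanisms by the Jensen–Shannon divergence between an attacker's prior and posterior beliefs. They posed the problem of minimizing utility loss under a bound on this leakage, and proved that a weighted sum of the two losses is bounded below.

The weight in their inequality depends on the mechanism. It therefore leaves open where the optimal trade-off lies and which mechanisms reach it. The possibilities are numerous, since a client may speak many times, adapt to the other clients, and release very little with each message.

This article shows that one simple family of protocols is always optimal up to constants. In a *disclosure protocol*, the server announces a rule, and a client either publishes its raw data or passes according to that rule. The results are as follows.

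- First, we prove a **simulation theorem** (Theorem 4.1). The whole transcript of any protocol can be reproduced from a number of disclosures proportional to its leakage. The simulator does not know the data distribution. The constant does not depend on the number of clients, rounds or bits, or on the data space.

- Second, we derive a **complete no free lunch theorem** (Theorem 4.2 and Corollary 4.3). Its constants do not depend on the mechanism, and it has a converse for every task.

- Third, we determine the optimal leakage for **agnostic classification** and **noiseless halfspaces**, and transfer all sample lower bounds to **local differential privacy** (Theorems 4.4–4.6).

Sect. 2 reviews earlier work and Sect. 3 gives the model. Sect. 4 states the results, Sect. 5 discusses their scope, and Sect. 6 concludes. Proofs are in the appendices.

## 2 Related Literature

### 2.1 Privacy Measurement

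Local differential privacy bounds worst-case likelihood ratios [2, 3]. Bayesian privacy [1] measures a change of belief relative to a prior. Tracing attacks count the training records identifiable from a trusted curator's output [4]. We study Bayesian leakage of the entire transcript.

### 2.2 Federated Learning

Several simulation results precede ours.

- Kasiviswanathan et al. [2] relate local privacy to statistical queries, with polynomial losses.
- Joseph et al. [5] remove full interactivity by redrawing a speaker's data from its posterior. We use this viewpoint.
- Protocol compression [6] turns low information into short communication when the input distribution is known. Stopping when a likelihood ratio has moved by a constant is a familiar device there.

Our disclosure rules are a weighted form of conditional sampling [7], in which unanswered queries are free.

Boosting gives distributed learners that exchange $O(d\log(1/\alpha))$ examples [8, 9]. Communication lower bounds for halfspaces appear in [10, 11], and recursive hard instances for planar linear programming in [12]. These results do not bound leakage, since arbitrarily long transcripts can leak very little.

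### 2.3 Privacy-Utility Trade-Off

Duchi, Jordan and Wainwright [3] showed for a range of estimation problems that local privacy reduces the effective sample size to at most order $K\varepsilon^2$. Interactive lower bounds have since been obtained through strong data processing and related inequalities [13, 14, 15], and through van Trees arguments for federated privacy [16]. These methods apply to suitably structured families of distributions. We know of no earlier constant-factor characterization of transcript leakage for arbitrary tasks.

## 3 General Setup and Framework

### 3.1 Notations

Write $P(g)=\sum_zP(z)g(z)$ and $H^2(P,Q)=\|\sqrt P-\sqrt Q\|_2^2$. The Jensen–Shannon divergence JS is measured in bits, and TV is total variation distance. We use the standard inequalities

$$\tfrac12H^2\le \mathrm{JS}\le H^2,\qquad \mathrm{JS}\le\mathrm{TV}\le H. \tag{1}$$

### 3.2 General Setup

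Clients hold data $D_1,D_2,\dots$, drawn independently from a *population* $P$ on a countable set $\mathcal D$. An element of $\mathcal D$ may be an entire local dataset. The model thus includes clients whose local distributions are drawn from a common meta-distribution.

**Definition 3.1 (Protocol).** At each history $h$ of messages, a protocol $\Pi$ does one of three things:

1. it halts with an output;
2. it draws a public random message;
3. it names a client $k$, who sends message $a$ with probability $q_h(a\mid D_k)$.

Message alphabets are countable. The transcript is denoted by $W$.

**Remark:** Persistent private coins are covered by letting $q_h$ be the conditional law of the message given the history and the speaker's data. The protocol does not know $P$.

### 3.3 Bayesian Privacy Leakage

**Definition 3.2 (Leakage).** The total leakage of $\Pi$ under $P$ is

$$\epsilon_p(\Pi,P)=\sum_k\mathbb E_W\,\mathrm{JS}(P_{D_k\mid W}\,\|\,P).$$

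**Remark:**

(1) In [1], beliefs are averaged over the released message before the divergence is taken. True posteriors average to the prior, so we take the divergence first.

(2) The attacker already knows $P$. Learning about the population is therefore not counted as leakage.

(3) Each term is at most 1. Our lower bounds therefore also hold for the sum of square roots, which is the aggregate of [1] without its factor $1/K$.

### 3.4 Utility Loss

**Definition 3.3 (Task).** A task consists of a family $\mathcal P$ of populations and a loss in $[0,1]$ for each pair of an output and a population. Aborting or failing to halt has loss 1. We write $\epsilon_u(\Pi)$ and $\epsilon_p(\Pi)$ for the suprema over $\mathcal P$ of the expected loss and of the leakage.

### 3.5 Disclosure Protocols

**Definition 3.4 (Call).** A *call* $(g,c)$ consists of a bounded function $g:\mathcal D\to[0,\infty)$ and a number $c\ge0$. Rescale them by a common factor so that both are at most 1. The server repeatedly chooses one of the following by a fair coin:

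- with probability $c$, it ends the call with answer $\bot$;
- it approaches a new client, who with probability $g(D)$ publishes its data $D$ and ends the call, and otherwise passes.

The answer has the law

$$\Pr[\bot]=\frac{c}{c+P(g)},\qquad \Pr[z]=\frac{P(z)g(z)}{c+P(g)}. \tag{2}$$

If $c+P(g)=0$, the call never ends. An answer other than $\bot$ is a *disclosure*. A *disclosure protocol* contacts clients only through adaptively chosen calls. The call $(1,0)$ returns an ordinary sample from $P$.

## 4 A Characterization of the Privacy-Utility Trade-Off

### 4.1 Theoretical Analysis

**Theorem 4.1 (Simulation).** There is an absolute constant $C$ with the following property. For every protocol $\Pi$ and integer $m\ge1$, some disclosure protocol with at most $2m+1$ disclosures produces a simulated transcript $\widetilde W$ satisfying

$$\mathrm{TV}(W,\widetilde W)\le C\sqrt{\epsilon_p(\Pi,P)/m}\qquad\text{for every population }P.$$

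Fix a task. Let $u(m)$ be the infimum of $\epsilon_u$ over disclosure protocols with at most $m$ disclosures.

**Theorem 4.2 (Complete no free lunch theorem).** Every protocol satisfies, for every $m\ge1$,

$$u(2m+1)\le\epsilon_u+\frac{C}{\sqrt m}\sqrt{\epsilon_p}. \tag{3}$$

Conversely, every disclosure protocol with at most $m$ disclosures has $\epsilon_p\le2m$.

The simulator first obtains one reference record and a pool of $m$ further records. While a simulated client's messages are about as likely under its own data as under the reference, their effect is estimated from the pool. The same pool serves all clients in all rounds. A message that sets a client apart is instead produced by a real disclosure. Both the estimation error and the number of disclosures are charged to the leakage. The proofs are in Appendix A.

### 4.2 Privacy-Preserving Optimization

Let $L(\beta)$ be the infimum of $\epsilon_p$ over all protocols with $\epsilon_u\le\beta$. Let $M(\beta)$ be the least number of disclosures with which a disclosure protocol achieves $\epsilon_u\le\beta$.

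**Corollary 4.3.** For every task and every $\gamma>0$,

$$\frac{\gamma^2}{2C^2}\bigl(M(\beta+\gamma)-3\bigr)\le L(\beta)\le2M(\beta).$$

The left inequality is Theorem 4.1 with $m=\max\{1,\lceil C^2\epsilon_p/\gamma^2\rceil\}$. The right one is the converse in Theorem 4.2.

### 4.3 Applications

#### 4.3.1 Randomization Mechanism

A protocol is *$\varepsilon$-locally private* if changing one client's data changes the probability of every history by a factor of at most $e^\varepsilon$. This allows full interactivity.

**Theorem 4.4.** Let $\varepsilon\le1$. The transcript of any $\varepsilon$-locally private protocol with $K$ clients can be simulated from $m+1$ ordinary samples, within total variation $C\varepsilon\sqrt{K/m}$ under every population.

Hence, if a task needs $n$ samples to reach loss $\beta+\gamma$, it needs $\Omega(\gamma^2(n-2)/\varepsilon^2)$ locally private clients to reach loss $\beta$. It does not matter how the sample lower bound was proved.

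#### 4.3.2 Agnostic Classification

In the next two results, each client holds one labelled example. Learning to accuracy $\alpha$ means that, with probability at least $0.9$, the output classifier has error within $\alpha$ of the best in the class. The output need not belong to the class. We assume $\alpha$ is below a small absolute constant.

**Theorem 4.5.** For every class of VC dimension $d\ge1$, the optimal leakage for learning to accuracy $\alpha$ under all populations is $\Theta(d/\alpha^2)$.

This is the order of the ordinary sample complexity. No protection improves by more than a constant factor on publishing a smallest sufficient training set.

#### 4.3.3 Linear Classifiers

**Theorem 4.6.** Let $d\ge2$. For populations on $\mathbb Q^d$ labelled by a halfspace, the optimal leakage for learning to accuracy $\alpha$ is $\Theta(d\log(1/\alpha))$. The upper bound holds for noiseless learning of any class of VC dimension $O(d)$. The lower bound already holds on a finite grid depending on $d$ and $\alpha$.

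**Remark:** The logarithm is not simply the cost of describing the answer. Boxes on any finite grid can be learned with $2d$ disclosures for every $\alpha$. Sweep each coordinate inward from each side, calling for positive examples in the current slice with a tiny $c$, and stop at the first disclosure. Theorem 4.6 rules out any such shortcut for halfplanes.

#### 4.3.4 Homomorphic Encryption and Secret Sharing

Secure computation changes the model by hiding everything except the output. For a finite class, release a classifier with probability proportional to $\exp(-\lambda\cdot\text{empirical error})$ [17, 2]. With $\lambda$ large and fixed, this learns for all large $K$. It is $(2\lambda/K)$-differentially private, so its output has total leakage $O(\lambda^2/K)$, by the calculation in Appendix B.1.

On the finite domains used in Theorems 4.5 and 4.6, hiding the transcript therefore drives the leakage to zero.

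## 5 Discussion

The table compares optimal leakage on sufficiently rich finite domains.

| Task | Transcript observed | Only the output observed |
|---|---|---|
| Noiseless boxes | $O(d)$ | tends to 0 |
| Noiseless halfspaces, $d\ge2$ | $\Theta(d\log(1/\alpha))$ | tends to 0 |
| Agnostic, VC dimension $d$ | $\Theta(d/\alpha^2)$ | tends to 0 |

### 5.1 The comparison with Differential Privacy

Theorem 4.2 does not recommend publishing anyone's data. It shows that, up to constants, a budget on average Bayesian leakage never favors protecting everybody a little over exposing a few completely. A designer who cares about this distinction needs a worst-case constraint, such as differential privacy.

### 5.2 Scope of the characterization

The lower bounds concern an unbounded attacker who reads all messages. They also apply to private channels when each client must be protected against all other parties together. They do not apply to encryption against bounded attackers.

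The simulator may approach more clients than the original protocol, and it need not be computationally efficient. Corollary 4.3 also has an additive slack $\gamma$ in utility.

## 6 Conclusion

When the transcript is observed, the Bayesian leakage needed for a task is the number of raw disclosures needed for it, up to constants and a small change in utility. Lower bounds for arbitrary interactive protection can thus be proved in a simple query model. We leave open whether $O(\epsilon_p+1)$ expected disclosures suffice for an exact simulation.

# Appendix

## A Proof of the Characterization

### A.1 Two facts about Hellinger distance

The first is a known type of chain inequality (compare [18]). We include a proof.

**Lemma A.1.** Let $\mathbb P,\mathbb Q$ be laws of sequences of a fixed finite length. Let $H_h$ be the Hellinger distance between their next-symbol laws after prefix $h$. Then

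$$H^2(\mathbb P,\mathbb Q)=\sum_h\sqrt{\mathbb P(h)\mathbb Q(h)}\,H_h^2\le10\sum_h\mathbb P(h)H_h^2 .$$

*Proof.* The identity follows by telescoping

$$\sum_a\sqrt{\mathbb P(ha)\mathbb Q(ha)}=\sqrt{\mathbb P(h)\mathbb Q(h)}\,(1-H_h^2/2).$$

For the inequality, stop at the first prefix with $\mathbb Q(h)>4\mathbb P(h)$. By the identity, the stopped laws have squared distance at most $2\sum_h\mathbb P(h)H_h^2$. A stopping prefix contributes at least $(\mathbb P(h)+\mathbb Q(h))/5$ to this squared distance. Its continuations contribute at most $\mathbb P(h)+\mathbb Q(h)$ to the unstopped one. ∎

The second concerns normalization. If $u$ is a probability vector and $v\ge0$ has finite total mass $|v|>0$, then

$$H(u,v/|v|)\le\|\sqrt u-\sqrt v\|+\bigl|\sqrt{|v|}-1\bigr|\le2\|\sqrt u-\sqrt v\|. \tag{4}$$

If $v=0$, the right side is 2 and bounds the distance from $u$ to any law. This covers calls that never end, which we treat as a separate outcome.

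### A.2 The reference record

Fix $P$ and write $\epsilon_p=\epsilon_p(\Pi,P)$. We analyze the first $T$ messages. Truncation does not increase leakage, and neither the simulator nor the bounds depend on $T$. Letting $T\to\infty$ then gives the theorem.

Let $\Pi_k^z$ be the transcript law given $D_k=z$. Let $\ell_{k,h}(z)$ be the product of the probabilities of client $k$'s messages along $h$ when its data is $z$. By independence, $\Pi_k^z(h)$ is $\ell_{k,h}(z)$ times a factor that does not depend on $z$.

For a reference record $z^*$, put

$$\Delta_k(z)=H^2(\Pi_k^z,\Pi_k^{z^*}),\qquad\Delta=\sum_kP(\Delta_k).$$

The $k$-th leakage term also equals $\mathbb E_{z\sim P}\mathrm{JS}(\Pi_k^z\|P_W)$. Independent copies $V,V'$ of a random vector satisfy $\mathbb E\|V-V'\|^2\le2\mathbb E\|V-v\|^2$ for every fixed $v$. Applying this to $V=\sqrt{\Pi_k^z}$ and using (1) gives

$$\mathbb E_{z^*\sim P}\,\Delta\le4\epsilon_p. \tag{5}$$

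Say that $z$ is *hidden* for client $k$ at $h$ if every prefix $h'$ of $h$, including $h$, satisfies

$$\ell_{k,h'}(z^*)>0,\qquad \tfrac14\le\ell_{k,h'}(z)/\ell_{k,h'}(z^*)\le4.$$

Suppose that $k$ speaks at $h$ and $z$ is hidden there. Let $U=U_h(z)$ be the set of messages $a$ for which $z$ is not hidden at $ha$. Define the local cost

$$e_h(z)=H^2\bigl(q_h(\cdot|z),q_h(\cdot|z^*)\bigr)+q_h(U|z)+q_h(U|z^*).$$

**Lemma A.2.** Fix $k$ and $z$.

(a) Under either $\Pi_k^z$ or $\Pi_k^{z^*}$, the probability that $z$ ceases to be hidden for $k$ is at most $4\Delta_k(z)$.

(b) Summing over histories at which $k$ speaks and $z$ is hidden,

$$\sum_h\Pi_k^z(h)\,e_h(z)\le22\Delta_k(z).$$

*Proof.* (a) Stop when $z$ ceases to be hidden. At such a history, the two probabilities $p,p'$ differ by a factor of at least 4, so $\max\{p,p'\}\le4(\sqrt p-\sqrt{p'})^2$. Sum over these histories and use data processing.

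(b) While $z$ is hidden,

$$\Pi_k^z(h)\le2\sqrt{\Pi_k^z(h)\Pi_k^{z^*}(h)},\qquad \Pi_k^z(h)\le4\Pi_k^{z^*}(h).$$

By the identity in Lemma A.1, the first term of $e_h$ contributes at most $2\Delta_k(z)$. By (a), the other two contribute at most $4\Delta_k(z)$ and $16\Delta_k(z)$. ∎

### A.3 The simulator

Use $m+1$ calls $(1,0)$ to obtain $z^*$ and a pool $S=(S_1,\dots,S_m)$. Let $\widehat P$ be the empirical law of the pool.

At a history $h$ with speaker $k$, define

$$r(z)=\frac{\ell_{k,h}(z)}{\ell_{k,h}(z^*)}\ \text{ if $z$ is hidden at $h$},\qquad r(z)=0\ \text{ otherwise}.$$

Thus $r$ takes values in $\{0\}\cup[1/4,4]$. Also put

$$Z=P(r),\qquad \widehat Z=\widehat P(r),\qquad \tilde q_a(z)=q_h(a|z)\,\mathbf 1\{z\text{ is hidden at }ha\}.$$

Given $z^*$ and $S$, define an *augmented run*, with law $\mathbb P$, as follows. Run $\Pi$ on fresh independent data. When a client $k$ that is not yet *marked* speaks at $h$, mark it and append $D_k$ to its message $a$ in either of two cases:

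- $\widehat Z<1/8$, which we call a *forced* marking;
- $D_k$ is not hidden at $ha$.

The appended data do not affect $\Pi$.

The probability of an augmented history given the data factors over clients. For an unmarked client, the factor depending on its data is proportional to $r$. So at every augmented history of positive probability, an unmarked speaker has $Z>0$ and posterior

$$\pi(z)=P(z)r(z)/Z.$$

The simulator generates an augmented history, with law $\mathbb Q$, by the following rules.

1. For public coins and marked speakers, sample the next message directly.
2. For an unmarked speaker with $\widehat Z<1/8$, call $(r,0)$. Mark the speaker with the answer $z$ and draw $a\sim q_h(\cdot|z)$.
3. For an unmarked speaker with $\widehat Z\ge1/8$, call $(g,c)$ with
$$g=r\Bigl(1-\sum_a\tilde q_a\Bigr),\qquad c=\sum_a\widehat P(r\tilde q_a).$$
On answer $\bot$, draw $a$ with probability proportional to $\widehat P(r\tilde q_a)$. On answer $z$, mark the speaker with $z$ and draw $a$ with probability proportional to $q_h(a|z)-\tilde q_a(z)$.

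None of these rules uses knowledge of $P$. Rules 1 and 2 reproduce the transitions of $\mathbb P$ exactly. Let $H_h$ be the Hellinger error of rule 3, and set $H_h=0$ when $\widehat Z<1/8$. This error does not depend on the data of previously marked clients.

**Lemma A.3.** There is an absolute constant $C'$ such that, for fixed $z^*$ and $h$ with $Z>0$,

$$\mathbb E_S H_h^2\le C'\pi(e_h)/m.$$

*Proof.* Put $p_a=\pi(\tilde q_a)$, $\rho=1-\sum_ap_a$ and $q_a^*=q_h(a|z^*)$. In the true transition, message $a$ without a mark has probability $p_a$. The outcomes with a mark have total probability $\rho\le\pi(e_h)$.

Divide the simulator's weights in (2) by $\widehat Z$. Message $a$ without a mark then has weight

$$p_a+\widehat P\bigl(r(\tilde q_a-p_a)\bigr)/\widehat Z,$$

and every outcome with a mark has its true probability multiplied by $Z/\widehat Z$. Apply (4), the inequality $(\sqrt x-\sqrt y)^2\le(x-y)^2/x$, and $\widehat Z\ge1/8$:

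$$H_h^2\le256\left[\sum_{a:p_a>0}\frac{\bigl[\widehat P(r(\tilde q_a-p_a))\bigr]^2}{p_a}+\rho(\widehat Z-Z)^2\right].$$

Messages with $p_a=0$ have simulated weight zero almost surely.

The function $r(\tilde q_a-p_a)$ has mean zero under $P$. Its second moment is at most $4Z\operatorname{Var}_\pi(\tilde q_a)\le16\operatorname{Var}_\pi(\tilde q_a)$. Also $\operatorname{Var}_P(r)\le4$. Hence

$$\mathbb E_SH_h^2\le\frac{256}{m}\left[16\sum_{a:p_a>0}\frac{\operatorname{Var}_\pi(\tilde q_a)}{p_a}+4\rho\right]. \tag{6}$$

Let $b_a=\pi\bigl((\sqrt{\tilde q_a}-\sqrt{q_a^*})^2\bigr)$. By the definition of $e_h$, we have $\sum_ab_a\le\pi(e_h)$. On the support of $\pi$ we have $\tilde q_a\le16q_a^*$, because a record hidden at both $h$ and $ha$ has likelihood ratio in $[1/4,4]$ at both.

- If $p_a\ge q_a^*/4$, then $\operatorname{Var}_\pi(\tilde q_a)\le\pi((\tilde q_a-q_a^*)^2)\le25q_a^*b_a\le100p_ab_a$.
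- If $p_a<q_a^*/4$, then $b_a\ge(\sqrt{q_a^*}-\sqrt{p_a})^2\ge q_a^*/4$. So $\operatorname{Var}_\pi(\tilde q_a)\le16q_a^*p_a\le64p_ab_a$.

Substituting in (6) proves the lemma. ∎

### A.4 Analysis of Theorem 4.1

*Distance.* Under $\mathbb P$, the probability of reaching $h$ with its speaker $k$ unmarked is at most

$$w_h=\sum_zP(z)\Pi_k^z(h)\,\mathbf 1\{z\text{ is hidden at }h\}.$$

This bound does not depend on $S$, which is why the pool can be reused. The summand equals $w_h\pi(z)$. Lemmas A.1, A.3 and A.2(b) therefore give

$$\mathbb E_SH^2(\mathbb P,\mathbb Q)\le10\sum_hw_h\,\mathbb E_SH_h^2\le\frac{220C'\Delta}{m}.$$

By (1), (5) and Jensen's inequality,

$$\mathbb E_{z^*,S}\,\mathrm{TV}(\mathbb P,\mathbb Q)\le\sqrt{880C'\epsilon_p/m}. \tag{7}$$

*Number of marks.* By Lemma A.2(a), the expected number of unforced marks under $\mathbb P$ is at most $4\Delta$.

Client $k$ can be forced only at the first history where it speaks with $\widehat Z<1/8$. At that history, more than half of the pool is no longer hidden for $k$. By Markov's inequality and Lemma A.2(a), these histories have total $\Pi_k^{z^*}$-probability at most $8\widehat P(\Delta_k)$. Since $w_h\le4\Pi_k^{z^*}(h)$, the expected number of forced marks, averaged over $S$, is at most $32\Delta$.

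By (5), the expected total number of marks is at most $144\epsilon_p$.

*Conclusion.* Make the simulator abort at its $m$-th mark. It then uses at most $2m+1$ disclosures. Couple $\mathbb P$ and $\mathbb Q$ optimally and erase the appended data. The transcripts differ with probability at most the right side of (7) plus $144\epsilon_p/m$. This is at most $C\sqrt{\epsilon_p/m}$ when $\epsilon_p\le m$, and otherwise the claim is trivial. ∎

### A.5 Analysis of Theorem 4.2

Inequality (3) follows from Theorem 4.1 because losses lie in $[0,1]$.

For the converse, each client is approached at most once. Its posterior depends only on the announced rule $g\le1$ and its own reply. Put $p=P(g)$ and use $\mathrm{JS}\le\mathrm{TV}$. Publishing contributes at most $p$ to the client's leakage. Passing contributes at most

$$(1-p)\,\mathrm{TV}\!\left(\frac{(1-g)P}{1-p},P\right)=\tfrac12P(|g-p|)\le p.$$

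Each client thus leaks at most twice its probability of publishing. Sum over clients. ∎

## B Proofs for Randomization and Agnostic Classification

### B.1 Proof of Theorem 4.4

Local privacy and (1) bound each leakage term by $(e^{\varepsilon/2}-1)^2\le\varepsilon^2$. Since $e^\varepsilon<4$, every record is hidden at every reachable history. Hence $\widehat Z\ge1/4$ and $g=0$ throughout the simulation. Only the initial $m+1$ samples are used, and Theorem 4.1 applies with $\epsilon_p\le K\varepsilon^2$. ∎

### B.2 Proof of Theorem 4.5

Empirical risk minimization learns from $O(d/\alpha^2)$ samples [19]. Publishing these samples gives the upper bound.

For the lower bound, apply Corollary 4.3 with $\beta=\gamma=0.1$. It suffices to show that a disclosure protocol with too few disclosures fails with probability at least $1/3$ on some population.

Take shattered points $x_1,\dots,x_d$ and put $b=10\alpha\le1/2$. For uniform $\theta\in\{\pm1\}^d$, let

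$$P_\theta(x_i,y)=\frac{1+by\theta_i}{2d},\qquad y\in\{\pm1\}.$$

The excess error is $b$ times the fraction of indices $i$ on which the output differs from $\theta_i$. Count a missing output as wrong on every index.

Flipping $\theta_i$ changes the square roots of the two masses at $x_i$ by relative amounts at most $2b$. By (4), a call then has squared Hellinger error at most $16b^2$ times its probability of disclosing $x_i$.

Let $m_i$ count the disclosures of $x_i$. By Lemma A.1, applied to every finite prefix, the two runs are within total variation $\sqrt{160b^2\,\mathbb E_\theta m_i}$. If the number of disclosures is at most $d/(4000b^2)$, this distance averages at most $0.2$ over $i$ and $\theta$.

The expected fraction of wrong indices is then at least $0.4$. So the fraction exceeds $0.1$, and the excess error exceeds $\alpha$, with probability at least $1/3$. ∎

## C Proof for Linear Classifiers

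### C.1 Upper bound

We use boosting as in [8, 9]. After $t$ rounds, let $g_t(z)=16^{j}$, where $j$ is the number of classifiers so far that err on $z$. In the next round, make $O(d)$ calls $(g_t,0)$ and choose a consistent classifier from the class. By the VC bound [19], its expected error under the reweighted population is at most $1/15$.

It follows that $\mathbb E P(g_t)\le2^t$. Wherever the majority vote errs, $g_t\ge4^t$. Its expected error is thus at most $2^{-t}$. Taking $t=\lceil\log_2(10/\alpha)\rceil$ and applying Markov's inequality and Theorem 4.2 gives the bound.

### C.2 A planar instance

Fix $n\ge5$. Below, $o(1)$ refers to $\delta\to0$ with $n$ fixed, uniformly over protocols. Draw independent uniform *increments* $s_j,t_j\in[0,1]$, and set

$$\lambda_j(x)=\sum_{i=1}^j\delta^i(s_ix+t_i).$$

Level $j\in\{1,\dots,n\}$ has $N_j=8^{n-j}$ points. Each has an independent uniform $x\in[0,1]$ and an independent uniform label $\sigma\in\{\pm1\}$. Its location is

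$$\bigl(x,\ \lambda_j(x)+\sigma\delta^{j+1/2}\bigr).$$

The population is uniform on these $N<8^n/7$ points.

For small $\delta$ we have $|\lambda_n-\lambda_j|\le4\delta^{j+1}$ on $[0,1]$. So $\lambda_n$ separates the labels with vertical margin at least $\delta^{n+1/2}/2$. Round the points to a fixed rational grid fine enough to preserve separation. Every function of a rounded point is a function of the original point, so we analyze the original points.

*Calls as comparisons of keys.* Realize a call $(g,c)$ by independent exponential clocks, of rate $c$ for the server and rate $g(z)/N$ for each point $z$. The first clock to ring gives the answer, in agreement with (2).

A *phase* consists of the calls up to and including the next disclosure. Given the past and the server's coins, the calls of a phase are determined in advance, since all earlier answers in the phase are $\bot$.

Fix the server's clocks as well, and lay these calls end to end in time. A point's *key* is the first time its own clock rings within a call. The phase discloses the point with the smallest finite key, if there is one.

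Map finite keys increasingly into $[0,1)$, and replace infinite keys by independent uniform values in $[1,2]$. Each phase then has a *key rule*: a common function of a point and its private randomness, with a continuous distribution for each point.

Let $\mathcal F_j$ contain the server's coins and clocks, the first $j$ pairs of increments, and the points of levels at most $j$ with all their clocks.

**Lemma C.1.** Let $j'>j+1$, and let the key rule be determined by $\mathcal F_j$. Given $\mathcal F_j$, the probability that some level-$j'$ point has a smaller key than every level-$(j+1)$ point is at most $N_{j'}/N_{j+1}+o(1)$.

*Proof.* Condition on $\mathcal F_j$. Subtract $\lambda_j(x)$ from heights and divide by $\delta^{j+1}$. Every deeper labelled point becomes

$$(x,\ sx+t+\xi,\ \sigma),\qquad (s,t)=(s_{j+1},t_{j+1}),\quad|\xi|\le\sqrt\delta.$$

The triples $(x,\sigma,\xi)$ are jointly independent of $(s,t)$. Call a point *ideal* if it is generated in this way with $\xi=0$.

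Consider two deeper points, of any levels. Their two perturbations can be absorbed by shifting $(s,t)$ by $O(\sqrt\delta/|x-x'|)$. Since $(s,t)$ is uniform on a square, their joint law is within total variation $\eta=o(1)$ of that of two ideal points.

Let $F$ and $G$ be the distribution functions of the keys at levels $j+1$ and $j'$, conditional on all increments. Expanding the square into probabilities for pairs of points gives

$$\mathbb E(F(v)-G(v))^2\le4\eta\qquad\text{for every }v. \tag{8}$$

To make this uniform in $v$, choose $-\infty=v_0<\dots<v_B=\infty$ that divide the key law of one ideal point, averaged over $(s,t)$, into $B$ cells of equal probability.

The joint law of two ideal points is absolutely continuous with respect to the product of its marginals, because $(s,t)\mapsto(sx+t,sx'+t)$ is invertible when $x\ne x'$. Neither law depends on $\delta$ or on the rule. Under the product law, the two keys share a cell with probability $1/B$. Under the joint law they therefore do so with probability at most some $\omega(B)$, where $\omega(B)\to0$ independently of the rule. Hence

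$$\mathbb E\sum_i(F(v_i)-F(v_{i-1}))^2\le\omega(B)+\eta. \tag{9}$$

By monotonicity, (8) and (9),

$$\mathbb E\sup_v(G(v)-F(v))\le\sqrt{4B\eta}+\sqrt{\omega(B)+\eta}.$$

This is $o(1)$ if $B$ grows slowly as $\delta\to0$.

Given the increments, a specified level-$j'$ point beats all points of level $j+1$ with probability

$$\int(1-F)^{N_{j+1}}\,dG\le\frac1{N_{j+1}+1}+\sup_v(G(v)-F(v)).$$

Here we used that the integrand is nonincreasing with values in $[0,1]$, and that $F$ is continuous. Average over the increments and take a union bound over level $j'$. ∎

**Lemma C.2.** For sufficiently small $\delta$, the level-$n$ point is among the first $m=\lfloor n/5\rfloor$ disclosures with probability at most $2^{-n}$.

*Proof.* We track progress through the levels, in the style of oracle lower bounds such as [20].

Let $J_i$ be the deepest level among the first $i$ disclosures, with $J_0=0$. If there are fewer disclosures, keep $J_i$ constant after the last one. Let *run $j$* be the execution in which the clocks of all points deeper than $j$ are disabled. It is determined by $\mathcal F_j$ and agrees with the true run until a deeper point is disclosed.

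Fix $0=j_0\le j_1\le\dots\le j_m=n$. For each $i$ with $j_i>j_{i-1}$, use the key rule from phase $i$ of run $j_{i-1}$. Let $A_i$ be the event that, under this rule, some level-$j_i$ key is at most every key of level $j_{i-1}+1$. If that phase does not exist, let $A_i$ fail.

The event $A_i$ belongs to $\mathcal F_{j_i}$. For small $\delta$,

$$\Pr[A_i\mid\mathcal F_{j_{i-1}}]\le2\cdot8^{-(j_i-j_{i-1}-1)}.$$

This is trivial for a step of one level, and is Lemma C.1 otherwise.

If $J_i=j_i$ for all $i$, then every $A_i$ occurs. By successive conditioning, this has probability at most $16^m8^{-n}$. There are at most $2^{n+m}$ sequences, so the total is at most $32^m4^{-n}\le2^{-n}$. ∎

If the level-$n$ point is never disclosed, the output is that of run $n-1$. Given $\mathcal F_{n-1}$, that point is within $o(1)$ of an ideal point, whose label is independent of its location. Counting a missing output as a mistake, we obtain

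$$\Pr[\text{mistake on the level-}n\text{ point}]\ge\tfrac12-2^{-n}-\Pr[\text{more than }n/5\text{ disclosures}]-o(1). \tag{10}$$

### C.3 Analysis of Theorem 4.6

Put $R=\lfloor(d+1)/3\rfloor$. Choose $3R$ affinely independent rational points in $\mathbb R^d$ and group them into triples. Place independent copies $P_1,\dots,P_R$ of the planar instance in the planes spanned by the triples. Affine functions on these planes extend to one affine function on $\mathbb R^d$. So $P=\frac1R\sum_iP_i$ is labelled by a halfspace.

Fix a copy $i$, and let the server generate the other copies itself. A call $(g,c)$ on $P$ is then the call

$$\Bigl(g/R,\ \ c+\tfrac1R\sum_{i'\ne i}P_{i'}(g)\Bigr)$$

on $P_i$, followed on $\bot$ by a draw that the server makes alone. Thus (10) holds for each copy, counting only the disclosures from that copy.

Suppose there are at most $Rn/100$ disclosures in total. At most a $1/20$ fraction of the copies receive more than $n/5$ of them. By (10), for small $\delta$ the expected fraction of misclassified level-$n$ points is at least $0.4$. With probability at least $1/3$ this fraction exceeds $0.1$, and the error then exceeds $0.1/N>8^{-n}/2$. Some fixed population in the support of the construction has the same property.

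Take $n=\lfloor\log_8(1/(2\alpha))\rfloor$. Then $M(0.2)>Rn/100$, and Corollary 4.3 gives

$$L(0.1)=\Omega\bigl(d\log(1/\alpha)\bigr).\qquad∎$$
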